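# UNIFORM NEURAL NET APPROXIMATION BY THE SECOND DERIVATIVE TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Barron's approximation theorem for functions of bounded variation with respect to a class of sets. When the dual class has Vapnik-Chervonenkis dimension $D$, a function of variation $V$ has $T$ term approximations with maximum error $o(V/T^{1/2})$, at a rate depending only on $D$. The error is at most $26DV/T^{1/2}$ for every $T$. The number of terms is halved by minimizing a smooth function of the weights, and the chain rule for entropy shows that half of the weights must vanish at the minimum. No chaining, packing bound, tail inequality, or partial coloring lemma is used.

## INTRODUCTION

A function of variation $V$ with respect to a class of sets can be approximated by a linear combination of $T$ indicators with $L_2$ error at most $V/T^{1/2}$, by the sampling argument of Maurey [1-2]. The main theorem of Barron [3, Theorem 1] adds a bound on the maximum error when the dual class has finite V-C dimension $D$. This error is at most $\gamma V/T^{1/2}$, where $\gamma$ may be any positive number once $T\ge T(\gamma,D)$, and where one constant $\gamma_D$ serves for all $T$. The value $\gamma_D=60D$ is reported there. The argument in [3] rests on Dudley's central limit theorem for empirical processes [4].

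Other routes are available. Chaining, of which Csikós and Mustafa [5] give an elementary version, yields $\gamma_D$ of order $D^{1/2}$. It does not by itself yield arbitrarily small $\gamma$, since the typical error of an independent sample is of exact order $1/T^{1/2}$. For the whole theorem, the simplest earlier route that I know is through the discrepancy bounds of Matoušek, Welzl and Wernisch [6]. One proves a packing bound, controls the differences from a maximal packing by a tail inequality and a union bound, extracts a large partial coloring by the pigeonhole principle, and iterates. Alternatively, one builds a matching of low crossing number by repeated reweighting and colors it at random. Multiscale refinements give the rate $T^{-1/2-1/(2d)}$ for half-spaces in $R^d$, see [7-9].

In this note those constructions are replaced by one minimization. We minimize a smoothed maximum error minus a multiple of the sum of squares of the weights. If too many weights were nonzero at the minimum, there would be a feasible direction with negative second derivative. The V-C condition enters only through the elementary count of membership patterns. All assertions of Barron's main theorem are obtained, with $26D$ in place of $60D$ and with an explicit rate. The network bounds of [3] are then deduced. The lower bound in [3] is a separate result and is not treated.

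The ingredients have precedents. The closest is the work of Friedland [10, Lemmas 2.1 and 3.4], who sparsifies sums of positive semidefinite matrices by minimizing a barrier minus a quadratic and bounding the number of free directions by the second derivative. The hyperbolic cosine potential goes back to Spencer [11], and directions in which such potentials have little curvature guide the discrepancy algorithms of [12-13]. Conditioning on a few coordinates by means of the entropy chain rule is a device of [14-15], and conditional variances in V-C classes appear in Haussler [16]. Repeated halving is used in [6]. What is offered here is the entropy estimate of curvature in Lemma 1 and the resulting proof of the uniform bound. For the $L_2$ bound, Maurey's argument is kept.

## STATEMENT OF THE BOUNDS

Let $B$ be a nonempty bounded set in $R^d$ and let $\mathcal S$ be a class of measurable sets. The variation $V_f$ is the infimum of those $V$ for which $f$ is a uniform limit on $B$ of finite sums $\sum c_i1_{S_i}$ with $S_i\in\mathcal S$ and $\sum|c_i|\le V$. We write $\|\cdot\|_\infty$ for the supremum norm on $B$, $\|\cdot\|_2$ for the $L_2$ norm under a given probability measure on $B$, and $|\cdot|$ for the Euclidean norm of a vector. Logarithms are natural. A *signed indicator* is a function $\pm1_S$ with $S\in\mathcal S$.

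Sets $S_1,\ldots,S_k$ assign to each $x\in B$ a pattern $(1_{S_1}(x),\ldots,1_{S_k}(x))$. As in [3], the dual V-C dimension $D$ is the least integer such that no $D$ sets of $\mathcal S$ produce all $2^D$ patterns. The Sauer-Shelah count [17] states that $k$ sets then produce at most $\sum_{j<D}\binom kj$ patterns.

[Here is the usual induction, due to Pajor. A family of binary strings *shatters* a set of coordinates if it shows every pattern there. It shatters at least as many sets as it has members. Indeed, a single string shatters the empty set, and a larger family may be split in two by a nonconstant coordinate. A set shattered by just one part counts once. A set shattered by both counts twice, since that coordinate can be added to it.]

We use the count in two forms,

$$\sum_{j<D}\binom kj\le p^{-D}(1+p)^k\le p^{-D}e^{pk}\quad(0<p\le1),\qquad\quad \sum_{j<D}\binom kj\le\sum_{j<D}k^j\le\frac{k^D}{2}\quad(k\ge3).\tag{1}$$

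The aim is a $T$ term approximation with maximum error of smaller order than $V_f/T^{1/2}$. We first show that, given enough terms, their weights can be moved in a direction that hardly changes the sum in mean square.

**Lemma 1.** *Let $g_1,\ldots,g_n$ be signed indicators, let $X$ be a random point of $B$ with finitely many values, and put $Y=(g_1(X),\ldots,g_n(X))$. If $0<p\le1$ and $n>4p^{-2D}$, then there is a unit vector $z$ with $\sum z_i=0$ and $E(z\cdot Y)^2<2p$.*

*Proof.* Let $H$ denote entropy. Choose a maximal set $R$ of coordinates with $H(Y_R)\ge2p|R|$, noting that the empty set has this property. If $Y_R$ takes $N$ values, then by (1),

$$2p|R|\le\log N\le D\log(1/p)+p|R|.$$

Hence $p|R|\le D\log(1/p)$, and so $N\le p^{-2D}<n/4$.

By maximality and the chain rule, $H(Y_i\mid Y_R)<2p$ for every $i$. The variance $q(1-q)$ of a Bernoulli variable is at most half its entropy, because $\log(1/q)\ge1-q$ and $\log(1/(1-q))\ge q$. Therefore $\hat Y=E[Y\mid Y_R]$ satisfies $E|Y-\hat Y|^2\le np$.

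The vectors orthogonal to $(1,\ldots,1)$ and to all values of $\hat Y$ form a space of dimension at least $n-N-1>n/2$. For an orthonormal basis $z^{(j)}$ of this space,

$$\sum_jE(z^{(j)}\cdot Y)^2=\sum_jE\big(z^{(j)}\cdot(Y-\hat Y)\big)^2\le np,$$

so one of the terms is less than $2p$. ∎

Let $G_T$ be the set of sums $\sum_{i=1}^Tc_ig_i$ of signed indicators, with repetitions allowed, such that $0\le c_i\le2/T$ and $\sum c_i\le1$.

**Lemma 2.** *For $T\ge8$ and $g\in G_{2T}$, there is an $h\in G_T$, formed from $T$ of the same signed indicators, with*

$$\|g-h\|_\infty\le\delta_T=\Big(\frac{8D\log 2T}{T}\Big)^{1/2}\Big(\frac8T\Big)^{1/(4D)}.\tag{2}$$

*Proof.* Write $g=\sum_{i=1}^{2T}w_ig_i$, and let $\mathcal Y$ be the finite set of vectors $(g_1(x),\ldots,g_{2T}(x))$, $x\in B$. Put $p=(8/T)^{1/(2D)}$ and define $\lambda>0$ by $2p\lambda^2/T=D\log2T$. Let $c$ minimize

$$J(c)=\log Z(c)-p\lambda^2|c|^2,\qquad Z(c)=\sum_{y\in\mathcal Y}2\cosh\big(\lambda\,y\cdot(c-w)\big),\tag{3}$$

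over the compact set on which $0\le c_i\le2/T$ and $\sum c_i\le1$. Take $h=\sum c_ig_i$.

The point $w$ is feasible, and $Z(w)=2|\mathcal Y|\le(2T)^D$ by (1). Since $|c|^2\le2/T$,

$$\lambda\|g-h\|_\infty\le\log Z(c)\le J(w)+\frac{2p\lambda^2}{T}\le2D\log2T,$$

which is (2).

Suppose that more than $T$ of the $c_i$ are nonzero. At most $T/2$ of them equal $2/T$, so more than $T/2=4p^{-2D}$ lie strictly between $0$ and $2/T$. Let $Y$ take each value $y\in\mathcal Y$ with probability proportional to its term in $Z(c)$. Apply Lemma 1 to these interior coordinates of $Y$, and extend the resulting $z$ by zeros. Then $c+tz$ is feasible for small $t$ of either sign. But $(\log Z)''\le Z''/Z$ along this line, so

$$\frac{d^2}{dt^2}J(c+tz)\Big|_{t=0}\le\lambda^2E(z\cdot Y)^2-2p\lambda^2<0.$$

This is impossible at a minimum. Hence $h\in G_T$. ∎

It remains to add the errors. If $V_f=0$ then $f=0$. Otherwise scale so that $V_f=1$. Then $f$ is a uniform limit of finite sums $g=\sum_{i=1}^kw_ig_i$ with $w_i>0$ and $\sum w_i\le1$. Such a sum belongs to $G_n$ for every $n\ge2k$. To see this, cut the $i$th term into $\lceil nw_i/2\rceil$ equal pieces, which makes at most $n/2+k$ pieces, and cut further to reach $n$.

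For $T\ge8$, take $n=2^jT$ with $j$ large and apply Lemma 2 $j$ times. Since $\delta_{2m}/\delta_m\le(5/8)^{1/2}<4/5$ for $m\ge8$, we reach an $f_T\in G_T$ with

$$\|f-f_T\|_\infty\le\|f-g\|_\infty+5\delta_T.$$

As $5\sqrt8<15$, choosing $g$ close enough to $f$ gives (5) below, with strict inequality. For $T<8$ the right side of (5) exceeds $1$, and $f_T=0$ suffices.

For the $L_2$ bound, draw $T$ independent terms, each equal to $g_i$ with probability $w_i$ and to zero with the remaining probability. Their average has mean $g$ and expected squared $L_2$ distance from $g$ at most $(1-\|g\|_2^2)/T$. Some outcome $f_T$ therefore satisfies

$$\|f-f_T\|_2\le\|f-g\|_2+\big((1-\|g\|_2^2)/T\big)^{1/2}.$$

If $\|f\|_2>0$, the right side is less than $1/T^{1/2}$ for $g$ close to $f$. If $\|f\|_2=0$, take $f_T=0$. We have proved the following.

**Theorem 1 (Barron's upper bound, with an explicit rate).** *Let $V_f$ be finite. For every $T\ge1$ there is a linear combination $f_T$ of $T$ indicators of sets in $\mathcal S$ with*

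$$\|f-f_T\|_2\le\frac{V_f}{T^{1/2}}.\tag{4}$$

*If the dual class has V-C dimension $D$, then for every $T\ge1$ there is such a combination with*

$$\|f-f_T\|_\infty\le\gamma_{T,D}\frac{V_f}{T^{1/2}},\qquad\gamma_{T,D}=15\,(D\log2T)^{1/2}\Big(\frac8T\Big)^{1/(4D)}.\tag{5}$$

*In both cases the absolute values of the coefficients sum to at most $V_f$.*

Since $\gamma_{T,D}\to0$ as $T\to\infty$, any $\gamma>0$ is achieved for all $T$ beyond a threshold $T(\gamma,D)$. Moreover, with $s=\log2T$,

$$\gamma_{T,D}^2=225\,D\cdot16^{1/(2D)}\cdot se^{-s/(2D)}\le225\,D\cdot4\cdot\frac{2D}{e}<(26D)^2,$$

so $\gamma_D=26D$ serves for all $T$.

If one sequence $f_T$ is wanted for both norms, use the approximation in (5) whenever $\gamma_{T,D}\le1$, and the one in (4) for the finitely many other $T$. The latter has maximum error at most $2V_f$, so only the value of $\gamma_D$ is affected.

We turn to the consequence for networks. Let $\phi$ be a bounded measurable function that tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and put $M=\sup_u|\phi(u)-1_{\{u>0\}}|$. Assume $0\in B$ and write $|\omega|_B=\sup_{x\in B}|\omega\cdot x|$.

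**Theorem 2 (Sigmoidal networks).** *Let $f$ be real, with $f(x)=\int e^{i\omega\cdot x}\tilde f(\omega)\,d\omega$ on $B$ and $C=\int|\omega|_B|\tilde f(\omega)|\,d\omega<\infty$. Then $f-f(0)$ has variation at most $2C$ with respect to half-spaces. For every $T\ge1$, each of the bounds*

$$\|f-f_T\|_2\le\frac{2C}{T^{1/2}},\qquad\|f-f_T\|_\infty\le2C\Big(\frac{\gamma_{T,d+1}}{T^{1/2}}+\frac{2dM}{T}\Big)\tag{6}$$

*holds for some network $f_T(x)=f(0)+\sum_{k=1}^Tc_k\phi(a_k\cdot x+b_k)$.*

The variation is bounded as in [2]. The case $C=0$ is trivial, so scale to $2C=1$. With $\theta_\omega$ the phase of $\tilde f(\omega)$,

$$f(x)-f(0)=\int\big(\cos(\omega\cdot x+\theta_\omega)-\cos\theta_\omega\big)|\tilde f(\omega)|\,d\omega.$$

This is an average, under the density $|\omega|_B|\tilde f(\omega)|/C$, of functions $r(\alpha\cdot x)$ where $\alpha=\omega/|\omega|_B$, $r(0)=0$ and $|r'|\le1/2$. As an integral in the separable Banach space of continuous functions on the closure of $B$, it is a uniform limit of finite convex combinations of these functions.

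Divide $[-1,0]$ and $[0,1]$ into short cells. Replace each $r$ by a staircase that vanishes at $0$ and makes the increment of $r$ over each cell in one jump, at an interior point $t$. This uses the open half-spaces $\{\alpha\cdot x>t\}$ for $t>0$ and $\{\alpha\cdot x<t\}$ for $t<0$. The jumps have total size at most $1$, and the error is at most the largest cell length. Thus the variation is at most $1$.

Next, $d+1$ open half-spaces $\{a_i\cdot x+b_i>0\}$ cannot produce all patterns. Choose a relation $\sum\beta_ia_i=0$ with some $\beta_i>0$. The constant function $\sum\beta_i(a_i\cdot x+b_i)$ would be positive at a point lying in exactly the half-spaces with $\beta_i>0$, and nonpositive at a point with the opposite pattern. So the proof of Theorem 1 applies with $D=d+1$. It gives (6) for the unit step function, with strict inequalities.

For general $\phi$, the $L_2$ bound follows by bounded convergence, since $\phi(\tau u-\tau^{1/2})\to1_{\{u>0\}}$ for every $u$ as $\tau\to\infty$.

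For the uniform bound we may assume $T\ge8$. When the jumps are cut into pieces to form a member of $G_n$, the pieces may be placed anywhere inside their cells with the same error bound. Place them so that no $d+1$ of the hyperplanes meet. This is possible because a common point imposes a nontrivial linear relation on their thresholds. Lemma 2 introduces no new hyperplanes. By compactness of the closure of $B$, there is then a $\rho>0$ such that, at each $x\in B$, at most $d$ of the final terms have $|a_k\cdot x+b_k|<\rho$. Each weight is at most $2/T$ and their sum is at most $1$. Replacing the steps by $\phi(\tau(a_k\cdot x+b_k))$ therefore changes the network by at most $2dM/T+o(1)$, uniformly on $B$, as $\tau\to\infty$. The strict inequality absorbs the $o(1)$, and Theorem 2 follows. ∎

The bound (5) does not reach the finer exponent of [7-9], nor the order $D^{1/2}$ that chaining gives for $\gamma_D$. Neither is asserted in Barron's theorem, for which the pattern count, the chain rule, and the second derivative test are enough.

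## REFERENCES

[1] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, exposé 5, École Polytechnique.

[2] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, 930-945.

[3] Barron, A. R. (1992). Neural net approximation. *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems*.

[4] Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, **6**, 899-929.

[5] Csikós, M. and Mustafa, N. H. (2020). Optimal approximations made easy. arXiv:2008.08970.

[6] Matoušek, J., Welzl, E., and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, **13**, 455-466.

[7] Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete and Computational Geometry*, **13**, 593-601.

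[8] Ma, L., Siegel, J. W., and Xu, J. (2022). Uniform approximation rates and metric entropy of shallow neural networks. *Research in the Mathematical Sciences*, **9**, article 46.

[9] Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[10] Friedland, O. (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

[11] Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*, **23**, 68-74.

[12] Levy, A., Ramadas, H., and Rothvoss, T. (2016). Deterministic discrepancy minimization via the multiplicative weight update method. arXiv:1611.08752.

[13] Pesenti, L. and Vladu, A. (2022). Discrepancy minimization via regularization. arXiv:2211.05509.

[14] Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, **19**, 385-403.

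[15] Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 373-387.

[16] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, **69**, 217-232.

[17] Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, **13**, 145-147.
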